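# A Short Proof of the Asymptotic Minimaxity of Monotone REACT Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beran (2000) showed that the monotone REACT estimator in the Gaussian linear model is asymptotically minimax as the regression dimension grows. The result holds over ellipsoids whose weights are nondecreasing and equal to one on a fixed positive fraction of the coordinates. It assumes a variance estimator that is $L_1$-consistent uniformly over balls. His proof rests on Pinsker's theorem and on the empirical process bounds of Beran and Dümbgen. This paper proves the result from first principles under the same hypotheses, together with the limiting maximum risks over balls for monotone shrinkage and nested selection. The main simplification is in the lower bound. Averaging a negative exponential of the loss over a Gaussian prior removes any need for that prior to concentrate on the ellipsoid. The upper bound follows from a one-line recursion.

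KEY WORDS: adaptive estimation, basis economy, monotone shrinkage, Pinsker bound.

## 1. INTRODUCTION

A REACT fit rotates a linear model into an economical basis, estimates the risk of each member of a class of shrinkage rules, and applies the rule with the smallest estimated risk. The main theoretical result of Beran (2000), stated there as Theorems 4 and 5, measures what a good basis gains.

Let the model be Gaussian, with regression dimension $p$ and an error variance $\sigma^2$ that is estimated consistently in the sense of (3) below. Suppose that the rotated mean has average square at most $\sigma^2r$ and vanishes after its first $bp$ coordinates. As $p\to\infty$, the maximum risk of nested selection tends to $\sigma^2\min\{r,b\}$. The maximum risk of monotone shrinkage tends to $\sigma^2rb/(r+b)$, and so does the minimax risk. For $b>0$, monotone shrinkage remains asymptotically minimax when the later coordinates carry nondecreasing weights in an ellipsoid instead of being forced to vanish.

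The proof given here has three steps:

1) *Minimax bound.* A slightly deflated Gaussian prior gives the ellipsoid probability at least $\delta$, by Markov's inequality. Computing the mean of $\exp(-\delta\cdot\text{squared error})$ in two orders then yields Pinsker's lower bound.

2) *Adaptation.* Loss minus estimated risk is affine in the shrinkage vector. The maximum of its noise term over monotone vectors obeys a recursion, and squaring the recursion bounds the cost of adaptation.

3) *Comparison.* The two bounds differ by a quantity that tends to zero uniformly over nondecreasing weights.

No minimax theorem, concentration inequality, entropy bound or martingale inequality is used.

Section 2 defines the estimators and compares the argument with earlier proofs. Section 3 contains the whole proof of the main result, which is Theorem 3. Section 4 recovers the auxiliary results that Beran quotes as his Theorems 1–3, adding a convexity hypothesis that one of their assertions needs. His results on confidence sets are not treated.

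## 2. PROCEDURE AND BACKGROUND

### 2.1 Candidate and adaptive estimators

After an orthogonal transformation, the data consist of $z\sim N_p(\xi,\sigma^2I_p)$ and an independent residual vector $\bar z$ whose distribution does not involve $\xi$. An estimator is any measurable function of $(z,\bar z)$. Operations on vectors are componentwise, and $\operatorname{ave}(h)=p^{-1}\sum_i h_i$. The risk
$$R_p(\hat\xi,\xi,\sigma^2)=p^{-1}\mathbb E|\hat\xi-\xi|^2$$
equals that of the corresponding fit in the original coordinates.

For a fixed vector $f$, the estimator $fz$ has loss $L(f)=\operatorname{ave}[(fz-\xi)^2]$. Its risk and estimated risk are
$$\rho(f,\xi^2,\sigma^2)=\operatorname{ave}[\sigma^2f^2+\xi^2(1-f)^2],\tag{1}$$
$$\hat\rho(f)=\operatorname{ave}[\hat\sigma^2f^2+(z^2-\hat\sigma^2)(1-f)^2].\tag{2}$$
The variance estimator $\hat\sigma^2$ need not be independent of $z$. The limit theorems use Beran's consistency condition: for every $r>0$ and $\sigma^2>0$,
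$$d_p=\sup_{\operatorname{ave}(\xi^2)\le\sigma^2r}\mathbb E|\hat\sigma^2-\sigma^2|\longrightarrow0\qquad(p\to\infty).\tag{3}$$

The *monotone class* is $\mathcal F_M=\{f:1\ge f_1\ge\dots\ge f_p\ge0\}$. The *nested selection class* $\mathcal F_{NS}$ consists of the vectors $e(k)$, $0\le k\le p$, having $k$ ones followed by zeros. For a nonempty closed $\mathcal F\subset\mathcal F_M$, let $\hat f$ be any measurable minimizer of $\hat\rho$ over $\mathcal F$, and put $\hat\xi_{\mathcal F}=\hat fz$. The two classes give the REACT estimators $\hat\xi_M$ and $\hat\xi_{NS}$.

### 2.2 Ellipsoids and economy

For $a\in[1,\infty]^p$ and $r>0$, with the convention $\infty\cdot0=0$, let
$$E=E(r,a,\sigma^2)=\{\xi:\operatorname{ave}(a\xi^2)\le\sigma^2r\}.$$
For $b\in[0,1]$, let $\mathcal E_M(b)$ be the set of nondecreasing $a\in[1,\infty]^p$ with $a_i=1$ for $i\le bp$. A basis counts as economical when $\xi\in E$ for such an $a$ and a small $b$. Taking $a_i=\infty$ for all $i>bp$ gives the ball
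$$B=B(r,b,\sigma^2)=\{\xi:\operatorname{ave}(\xi^2)\le\sigma^2r,\ \xi_i=0\text{ for }i>bp\}.$$
Thus $B\subset E$ whenever $a\in\mathcal E_M(b)$.

### 2.3 Connections

*Proofs of Pinsker's bound.* The quantities in (4) below, the linear upper bound, and the use of a deflated Gaussian prior go back to Pinsker (1980). For expositions see Nussbaum (1999), Tsybakov (2009, Ch. 3) and Johnstone (2019, Ch. 5). Allard (2025, Theorem 5) obtains a finite-sample version by tracking the errors in the classical proof.

A Gaussian prior puts mass outside the ellipsoid, and the usual argument deals with this in four steps. It reduces to bounded estimators, checks that no coordinate takes an appreciable share of the constraint, deduces that the prior concentrates on the ellipsoid, and bounds the Bayes risk contributed by the complement. For general ellipsoids concentration can fail, and a further argument is required. Belitser and Levit (1995) proceed instead through the van Trees inequality, which calls for suitable smooth priors and control of their Fisher information. None of these steps occurs in Section 3.1. Their place is taken by the inequalities of Markov and Jensen and one scalar Gaussian integral.

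*Exponential moments of the loss.* Lower bounds on Bayes risk from change of measure and small-ball probabilities are well established; see Zhang (2006), Chen, Guntuboyina and Zhang (2016), and Esposito, Vandenbroucque and Gastpar (2023). The first inequality in (8) is an elementary case of the Donsker–Varadhan inequality, applied to the prior conditioned on the ellipsoid. Tsybakov (1997) extended Pinsker's bound to nonquadratic losses. The contribution here is the observation that the exponential form gives the sharp constant even when the ellipsoid has small prior probability. I do not know an earlier proof of Pinsker's bound along these lines.

*Monotone shrinkage.* Beran and Dümbgen (1998) proved adaptation under a uniform entropy condition, which covers more classes than are considered here. For monotone weights a shorter route is known: summation by parts followed by the maximal inequality of Kolmogorov or Doob. It appears in Li (1986), following Speckman (1985), and in Xie, Kou and Brown (2012). Ma, Foster and Stine (2014) give an oracle inequality of order $p^{-1/2}$ for the monotone estimator, with known variance and with risk averaged over a Gaussian prior.

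Section 3.2 follows these authors in comparing estimated risk directly with loss, and is only a modest streamlining of their method. One recursion replaces both the summation by parts and the maximal inequality. The recursion is that of Lindley (1952) for waiting times in a queue, and the device of squaring it is familiar from Kingman (1962).

## 3. RISK BOUNDS AND ASYMPTOTICS

### 3.1 Minimax bounds

Suppose that some $a_i$ is finite, and define
$$\xi_0^2=\sigma^2[(\mu/a)^{1/2}-1]_+,\qquad g_0=\frac{\xi_0^2}{\sigma^2+\xi_0^2}=[1-(a/\mu)^{1/2}]_+,\qquad \nu_p=\sigma^2\operatorname{ave}(g_0).\tag{4}$$
Here $\mu>0$ solves $\operatorname{ave}(a\xi_0^2)=\sigma^2r$. There is exactly one solution, because the left side is zero for $\mu\le\min_i a_i$ and then increases continuously and strictly to infinity. If every $a_i$ is infinite, set $\xi_0=g_0=0$ and $\nu_p=0$. In all cases $0\le\nu_p\le\sigma^2$.

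**Theorem 1.** *For every $p$, $a\in[1,\infty]^p$, $r>0$ and $\sigma^2>0$,*
$$\sup_{\xi\in E}\rho(g_0,\xi^2,\sigma^2)=\rho(g_0,\xi_0^2,\sigma^2)=\nu_p.\tag{5}$$
*Moreover, for every $\delta\in(0,1)$ and every estimator $\hat\xi$, even one that uses $a$, $r$ and $\sigma^2$,*
$$\sup_{\xi\in E}R_p(\hat\xi,\xi,\sigma^2)\ \ge\ (1-\delta)^2\nu_p-\frac{\sigma^2\log(1/\delta)}{p\delta}.\tag{6}$$

*Proof.* Both claims are trivial if every $a_i$ is infinite. Otherwise, rescale so that $\sigma^2=1$.

We have $(1-g_0)^2\le a/\mu$, with equality in the coordinates where $\xi_0\ne0$. Hence $\rho(g_0,\xi^2,1)\le\operatorname{ave}(g_0^2)+r/\mu$ on $E$, with equality at $\xi_0$. Since $(1-g_0)\xi_0^2=g_0$, the value at $\xi_0$ is $\operatorname{ave}[g_0^2+g_0(1-g_0)]=\nu_p$. This proves (5).

Let $R$ denote the left side of (6), which we may assume finite. Give $\xi$ the prior with independent $N(0,t_i)$ coordinates, where $t=(1-\delta)\xi_0^2$. The prior mean of $\operatorname{ave}(a\xi^2)$ is $(1-\delta)r$, so Markov's inequality gives
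$$\mathbb P(\xi\in E)\ge\delta.$$
Given the data $(z,\bar z)$, the errors $\xi_i-\hat\xi_i$ are independent and normal. Their variances $v_i=t_i/(1+t_i)$ satisfy $(1-\delta)g_{0,i}\le v_i\le1$. For $X\sim N(m,v)$ with $0\le v\le1$,
$$\mathbb Ee^{-\delta X^2}=\frac{e^{-\delta m^2/(1+2\delta v)}}{(1+2\delta v)^{1/2}}\le e^{-\delta(1-\delta)v},\tag{7}$$
because $\tfrac12\log(1+2x)\ge x-x^2$ for $x\ge0$. Therefore, under the joint law of $\xi$ and the data,
$$\delta\,e^{-\delta pR}\ \le\ \mathbb E\,e^{-\delta|\hat\xi-\xi|^2}\ \le\ e^{-\delta(1-\delta)^2p\nu_p}.\tag{8}$$
For the left inequality, condition on $\xi$, apply Jensen's inequality when $\xi\in E$, and discard the nonnegative contribution from $\xi\notin E$. For the right inequality, condition on the data and multiply the bounds (7) over the coordinates. Taking logarithms in (8) gives (6). ∎

### 3.2 Adaptation

The cost of choosing a monotone vector from the data is controlled by the following inequality.

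**Lemma.** *If $w_1,\dots,w_p$ are independent with mean zero and finite variances, then*
$$\mathbb E\max_{f\in\mathcal F_M}\operatorname{ave}(fw)\le\big[\operatorname{ave}(\mathbb Ew^2)/p\big]^{1/2}.\tag{9}$$

*Proof.* Let $M_j$ be the maximum of $\sum_{i\ge j}f_iw_i$ over $1\ge f_j\ge\dots\ge f_p\ge0$, and let $M_{p+1}=0$. Factoring out the leading weight gives
$$M_j=\max_{0\le f_j\le1}f_j\,(w_j+M_{j+1})=(w_j+M_{j+1})_+.$$
Since $w_j$ has mean zero and is independent of $M_{j+1}$, it follows that $\mathbb EM_j^2\le\mathbb Ew_j^2+\mathbb EM_{j+1}^2$. Thus $(\mathbb EM_1)^2\le\mathbb EM_1^2\le\sum_i\mathbb Ew_i^2$, which is (9). ∎

**Theorem 2.** *Let $\mathcal F\subset\mathcal F_M$ be nonempty and closed. If $\operatorname{ave}(\xi^2)\le\sigma^2r$, then*
$$R_p(\hat\xi_{\mathcal F},\xi,\sigma^2)\le\min_{f\in\mathcal F}\rho(f,\xi^2,\sigma^2)+\Delta_p,\qquad\Delta_p=2\sigma^2\Big(\frac{r+2}{p}\Big)^{1/2}+2d_p.\tag{10}$$

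*Proof.* Put $\varepsilon=z-\xi$ and $w=z\varepsilon-\sigma^2$. The $w_i$ are independent with mean zero and variance $\sigma^2\xi_i^2+2\sigma^4$. Both $L(f)$ and $\hat\rho(f)$ have quadratic part $\operatorname{ave}(f^2z^2)$, and subtraction leaves
$$L(f)-\hat\rho(f)=2\operatorname{ave}(fw)+2(\sigma^2-\hat\sigma^2)\operatorname{ave}(f)+\operatorname{ave}(\xi^2-z^2+\hat\sigma^2).$$
Fix $f\in\mathcal F$. Because $\hat\rho(\hat f)\le\hat\rho(f)$ and $|\operatorname{ave}(\hat f-f)|\le1$,
$$L(\hat f)\le L(f)+2\operatorname{ave}(\hat fw)-2\operatorname{ave}(fw)+2|\hat\sigma^2-\sigma^2|.$$
Take expectations. The term $\operatorname{ave}(fw)$ has mean zero, and the Lemma bounds the mean of $\operatorname{ave}(\hat fw)$ by $\sigma^2[(r+2)/p]^{1/2}$. ∎

### 3.3 Effect of basis economy

The two preceding theorems give Theorems 4 and 5 of Beran (2000).

**Theorem 3.** *Suppose that $\hat\sigma^2$ satisfies (3), and fix $r>0$ and $\sigma^2>0$. For every $b\in[0,1]$,*
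$$\lim_{p\to\infty}\sup_{\xi\in B}R_p(\hat\xi_M,\xi,\sigma^2)=\lim_{p\to\infty}\inf_{\hat\xi}\sup_{\xi\in B}R_p(\hat\xi,\xi,\sigma^2)=\frac{\sigma^2rb}{r+b},\tag{11}$$
$$\lim_{p\to\infty}\sup_{\xi\in B}R_p(\hat\xi_{NS},\xi,\sigma^2)=\sigma^2\min\{r,b\}.\tag{12}$$
*For every $b\in(0,1]$, uniformly in $a\in\mathcal E_M(b)$,*
$$\lim_{p\to\infty}\frac{\sup_{\xi\in E}R_p(\hat\xi_M,\xi,\sigma^2)}{\inf_{\hat\xi}\sup_{\xi\in E}R_p(\hat\xi,\xi,\sigma^2)}=1.\tag{13}$$

*Proof.* Let $a\in[1,\infty]^p$ be nondecreasing. Then $g_0\in\mathcal F_M$, and $\operatorname{ave}(\xi^2)\le\sigma^2r$ on $E$. For $p\ge2$, Theorem 1 with $\delta=p^{-1/2}$ and Theorem 2 give
$$\nu_p-\sigma^2\,\frac{4+\log p}{2p^{1/2}}\ \le\ \inf_{\hat\xi}\sup_{\xi\in E}R_p(\hat\xi,\xi,\sigma^2)\ \le\ \sup_{\xi\in E}R_p(\hat\xi_M,\xi,\sigma^2)\ \le\ \nu_p+\Delta_p.\tag{14}$$
The two error terms do not depend on $a$ and tend to zero.

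For the ball $B$, write $b_p=\lfloor bp\rfloor/p$. The first $\lfloor bp\rfloor$ coordinates of $\xi_0^2$ equal $\sigma^2r/b_p$ and the others vanish. So $\nu_p=\sigma^2rb_p/(r+b_p)$, a formula that also holds when $b_p=0$. Now (11) follows from (14).

In (13), the difference between numerator and denominator tends to zero uniformly, by (14). Since $E\supset B$, the denominator is at least the minimax risk over $B$, whose limit is positive by (11). This proves (13).

It remains to prove (12). On $B$, the candidates $e(0)$ and $e(\lfloor bp\rfloor)$ have risks at most $\sigma^2r$ and $\sigma^2b$. By Theorem 2, the maximum risk of $\hat\xi_{NS}$ is at most $\sigma^2\min\{r,b\}+\Delta_p$. This settles the case $b=0$. For $b>0$, take $\xi\in B$ with $\xi_i^2=\sigma^2\min\{1,r/b\}$ for $i\le bp$. Every $\xi_i^2$ is at most $\sigma^2$, so each $f\in\mathcal F_{NS}$ satisfies
$$L(f)=\operatorname{ave}[f\varepsilon^2+(1-f)\xi^2]\ge\operatorname{ave}(\xi^2)-\operatorname{ave}[f(\sigma^2-\varepsilon^2)].$$
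Applying the Lemma to $\sigma^2-\varepsilon^2$ yields
$$R_p(\hat\xi_{NS},\xi,\sigma^2)\ge\sigma^2b_p\min\{1,r/b\}-\sigma^2(2/p)^{1/2}\longrightarrow\sigma^2\min\{r,b\}.\qquad∎$$

Two points deserve notice:

(a) The limit (12) is strictly larger than (11) whenever $b>0$. At $b=0$ both are zero, so the strict inequality in Beran's display (45) should be read with that endpoint excluded.

(b) Inequality (14) is a finite-sample statement. If $d_p=O(p^{-1/2})$ and $r,\sigma^2$ are fixed, the maximum risk of $\hat\xi_M$ exceeds the minimax risk by $O(p^{-1/2}\log p)$, uniformly over nondecreasing $a\in[1,\infty]^p$.

## 4. EXTENSIONS

The results of this section are not needed for Theorem 3. They show that the same tools also supply the statements on which the original proof relied.

### 4.1 General ellipsoids

Let $a\in[1,\infty]^p$ be arbitrary. By coordinatewise minimization, $g_0$ minimizes $\rho(f,\xi_0^2,\sigma^2)$ over $f\in\mathbb R^p$. Together with (5), this shows that $g_0z$ is minimax over $E$ among the estimators $fz$, with maximum risk $\nu_p$. That is Beran's Theorem 1.

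Suppose next that $p\nu_p\to\infty$ with $\sigma^2$ fixed. Divide (6) by $\nu_p$, let $p\to\infty$, and then let $\delta\to0$. In view of (5), the ratio of the minimax risk to $\nu_p$ tends to one. Their difference tends to zero even without the condition on $p\nu_p$, since the first inequality in (14) does not use monotonicity of $a$. This gives Pinsker's theorem in the form of Beran's Theorem 2.

The argument covers cases in which the prior does not concentrate on $E$. For large $p$, let $m=\lfloor p^{1/4}\rfloor$, and take $a_i=1$ for $i\le m$, $a_{m+1}=rp$, and $a_i=\infty$ thereafter. Then
$$\mu^{1/2}=\frac{2rp+m}{m+(rp)^{1/2}}\sim2(rp)^{1/2},$$
so $p\nu_p\to\infty$ and $\xi_{0,m+1}^2\to\sigma^2$. Under the prior of Section 3.1 with $\delta$ fixed, $\operatorname{ave}(a\xi^2)/(\sigma^2r)$ converges in law to $(1-\delta)\chi_1^2$. The prior probability of $E$ therefore has a limit below one.

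### 4.2 Convergence to the ideal estimator

Write $\rho(f)$ for (1), and let $\tilde f$ minimize it over $\mathcal F$.

**Theorem 4.** *Suppose that (3) holds and that $\mathcal F\subset\mathcal F_M$ is nonempty and closed. Fix $r>0$ and $\sigma^2>0$. Then, uniformly over $\operatorname{ave}(\xi^2)\le\sigma^2r$,*
$$\mathbb E\sup_{f\in\mathcal F}|\hat\rho(f)-\rho(f)|\to0,\qquad R_p(\hat\xi_{\mathcal F},\xi,\sigma^2)-\rho(\tilde f)\to0.\tag{15}$$
*If $\mathcal F$ is also convex, then with the same uniformity*
$$\mathbb E\operatorname{ave}[(\hat fz-\tilde fz)^2]\to0.\tag{16}$$

*Proof.* Put $\|w\|=\max_{f\in\mathcal F_M}|\operatorname{ave}(fw)|$ and $u=z^2-\xi^2-\sigma^2$. Each of the vectors $u$ and $\xi\varepsilon$ has independent centered coordinates, with variances $4\sigma^2\xi^2+2\sigma^4$ and $\sigma^2\xi^2$ respectively. The Lemma, applied with both signs, shows that $\mathbb E\|u\|$ and $\mathbb E\|\xi\varepsilon\|$ tend to zero uniformly. Expansion gives
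$$\hat\rho(f)-\rho(f)=\operatorname{ave}[(1-2f+f^2)u]+(\hat\sigma^2-\sigma^2)\operatorname{ave}(2f-1),$$
$$L(f)-\rho(f)=\operatorname{ave}(f^2u)-2\operatorname{ave}(f\xi\varepsilon).$$
The class $\mathcal F_M$ contains $e(p)$ and is closed under products. The first identity therefore gives $\sup_{\mathcal F}|\hat\rho-\rho|\le4\|u\|+|\hat\sigma^2-\sigma^2|$. The second gives $L(\hat f)\ge\rho(\tilde f)-\|u\|-2\|\xi\varepsilon\|$. These bounds and Theorem 2 prove (15).

If $\mathcal F$ is convex, the first-order condition at $\tilde f$ gives $\rho(\hat f)-\rho(\tilde f)\ge\operatorname{ave}[(\hat f-\tilde f)^2(\xi^2+\sigma^2)]$. Expanding $(\hat f-\tilde f)^2$ into products, we obtain
$$\operatorname{ave}[(\hat f-\tilde f)^2z^2]\le\rho(\hat f)-\rho(\tilde f)+4\|u\|\le2\sup_{\mathcal F}|\hat\rho-\rho|+4\|u\|,$$
and (16) follows. ∎

Beran's Theorem 3 asserts (16) without convexity, but it can then fail. Take $\mathcal F=\{e(0),e(p)\}$, $\hat\sigma^2=\sigma^2$, and $\xi_i=\sigma$ for all $i$. Both candidates have risk $\sigma^2$, and the sign of $\operatorname{ave}(z^2)-2\sigma^2$ decides which is selected. By the central limit theorem, $\mathbb P(\hat f\ne\tilde f)\to1/2$ for either choice of $\tilde f$. Since $\operatorname{ave}(z^2)\to2\sigma^2$ in $L_1$, the left side of (16) tends to $\sigma^2$. The minimax results do not depend on (16).
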